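# Parisi solution of the inverse spin glass on diluted random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an inverse spin glass one draws correlations at random and asks for the maximum entropy model that reproduces them. We solve this problem for $N$ Ising spins when independent correlations $X_e/\sqrt d$, with $X_e$ drawn from a fixed bounded law, are prescribed on the edges of an Erdős–Rényi graph of mean degree $d$. We assume that $d\to\infty$ and that $N/d$ grows faster than every power of $\ln N$. The phase diagram depends on one combination $\tau>0$ of the first two moments of $X$. With high probability the correlations can be matched exactly if $\tau<\tau_*$ and cannot if $\tau>\tau_*$, where $\tau_*\approx1.526$ is twice the Parisi ground state constant. Below this threshold the limiting entropy per spin is the Legendre transform of the Parisi free energy, and it is singular at $\tau=1$. For $1<\tau<\tau_*$ the typical overlap vanishes, yet macroscopic overlaps have no extensive cost. If also $d\le N^{1/2-\gamma}$ for some $\gamma>0$, the inferred couplings are asymptotically an explicit affine function of the correlations on almost all edges.

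---

A maximum entropy model turns a list of measured correlations into an energy function. In a large disordered network the list is long, and one hopes that only its statistics matter. Tkačik et al. [1] explored this hope numerically, drawing correlations from the distribution observed in a population of neurons and fitting an Ising model to each synthetic data set. Castellana and Bialek [2] named the general program the inverse spin glass. They proposed that the phase diagram can be drawn in terms of moments of the correlations, and they expected the physics of spin glasses to appear once enough information is constrained.

The calculation in Ref. [2] fixes a few moments and lets the maximization decide where each correlation sits. With two moments it gives an affine relation $J_{ij}=\lambda_1+2\lambda_2C_{ij}$ between couplings and correlations, which is solved by a block ansatz. This leaves open the motivating problem, in which the correlations are *quenched*: each is attached to a given pair and must be matched there. Small correlation expansions [3] and Bethe approximations [4,5] apply to such data, but they are not controlled in a glassy phase. It is not even clear when a distribution with the prescribed correlations exists.

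Here we solve the quenched problem on diluted networks, including its glassy phase. Let $G$ contain each pair $e=ij$ of $N$ sites independently with probability $p=d/N$, where

$$
d\to\infty,\qquad p\,(\ln N)^k\to0\ \text{ for every fixed }k. \tag{1}
$$

Let the $X_e$ be independent copies of a fixed bounded random variable $X$, independent of $G$. Write $\sigma_e=\sigma_i\sigma_j$. We seek distributions $P$ on $\{\pm1\}^N$ with

$$
\langle\sigma_e\rangle_P=C_e\equiv X_e/\sqrt d\qquad\text{for every }e\in G. \tag{2}
$$

When there is one, $P^*$ denotes the solution of largest entropy $S$. Set

$$
c_+=\max(\mathbb EX,0),\qquad \tau^2=\mathbb EX^2-c_+^2, \tag{3}
$$

and assume $\tau>0$. This excludes only a nonnegative constant $X$.

The answer involves the free energy of the Sherrington–Kirkpatrick (SK) model,

$$
F(\beta)=\lim_{N\to\infty}\frac1N\,\mathbb E\ln\sum_\sigma\exp\Big(\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j\Big), \tag{4}
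$$

with independent standard Gaussians $g_{ij}$. This limit is given by Parisi's formula [6]. It is convex and continuously differentiable, with $2F'(\beta)=\beta(1-\int q^2d\mu_\beta)$, where $\mu_\beta$ is the Parisi measure [7]. For $\beta\le1$ one has $F=\ln2+\beta^2/4$ [8]. For $\beta>1$ the free energy is strictly smaller than this expression [9], so $\mu_\beta\ne\delta_0$ and $2F'(\beta)<\beta$. We put $\tau_*=2\lim_{\beta\to\infty}F'(\beta)$, whose numerical value is about $1.526$.

Below, "whp" means with probability tending to one over $G$ and the $X_e$. The overlap of two independent samples is $R=\sigma\cdot\sigma'/N$.

**Theorem.** *Assume Eq. (1) and $\tau>0$.*

*(i) If $\tau>\tau_*$, then whp Eq. (2) has no solution. If $\tau<\tau_*$, then whp it has one, and $P^*(\sigma)\propto\exp\sum_{e\in G}J_e\sigma_e$ with finite couplings.*

*Now let $\tau<\tau_*$, and let $\beta$ solve $2F'(\beta)=\tau$.*

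*(ii) In probability,*

$$
\frac{S(P^*)}{N}\to s(\tau)\equiv\min_{b\ge0}\Big[F(b)-\frac{b\tau}{2}\Big]=F(\beta)-\frac{\beta\tau}2. \tag{5}
$$

*(iii) Suppose also that $d\le N^{1/2-\gamma}$ for a fixed $\gamma>0$. For every $\delta>0$, whp all but a fraction $\delta$ of the edges satisfy*

$$
\Big|J_e-\frac\beta\tau\Big(C_e-\frac{c_+}{\sqrt d}\Big)\Big|\le\frac{\delta}{\sqrt d}. \tag{6}
$$

*(iv) Whp $\langle R^2\rangle_{P^*}=O(d^{-1/2})$. However, if $\tau>1$, then $q_*=(1-\tau/\beta)/4$ is positive, and in probability*

$$
\frac1N\ln\,(P^*\otimes P^*)\big(|R|\ge q_*\big)\to0. \tag{7}
$$

Part (iii) shows in particular that $\beta$ is unique. The proofs are in the Supplemental Material.

Although we impose about $Nd/2$ separate constraints, the phase diagram lives in the plane of the first two moments. For $\tau\le1$ we have $\beta=\tau$ and $s=\ln2-\tau^2/4$, which for centered data is the Bethe result. For $1<\tau<\tau_*$ we have $s\le F(\tau)-\tau^2/2<\ln2-\tau^2/4$, so $s$ is not analytic at $\tau=1$. In this second phase the entropy is governed by replica symmetry breaking. Beyond $\tau_*$ no binary system can produce the data.

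Equation (6) recovers the affine relation of Ref. [2], now for a broad distribution of couplings and without blocks. Its slope is one for $\tau\le1$, and $1/(1-\int q^2d\mu_\beta)>1$ in the glassy phase.

The case $X\equiv-\tau$ has a combinatorial meaning. For each $\tau<\tau_*$, whp there is a random cut of $G$ that separates *every* edge with probability exactly $\frac12+\tau/(2\sqrt d)$. Dembo, Montanari and Sen [10] found the same constant $\tau_*$ for the fraction of edges in a maximum cut. Thus fractional covering by cuts [11] is as efficient as a maximum cut, to order $1/\sqrt d$.

The upper bound in Eq. (5) is a direct consequence of the Gibbs variational principle. The difficulty is to construct a distribution that attains it. The natural candidate is a spin glass with couplings proportional to the data, but this fails for $\tau>1$. Its mean square overlap tends to $1-\tau/\beta>0$, so its correlations are of order one rather than $1/\sqrt d$.

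We repair the candidate in three steps. First we average it over slightly perturbed couplings, so that disorder chaos [12] suppresses the overlap. Next we condition on $o(N)$ spins and cancel the resulting small magnetizations. This reduces the unwanted correlations below the scale $1/\sqrt d$ and leaves only the linear response to each bond. Finally we remove the remaining error exactly, by mixing in a small amount of a second distribution.

*Discussion* – In this setting the working hypothesis of Ref. [2] is a theorem: the entropy of a typical network depends only on the distribution of its correlations, and in fact on only two moments. The inverse problem also has a spin glass phase. That phase differs from the direct one, because the constraints force the typical overlap to vanish. Glassiness survives in Eq. (7): two replicas can be brought to a macroscopic overlap at a cost $o(N)$.

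Some dilution is necessary. On the complete graph with centered data, the semicircle law makes the correlation matrix indefinite as soon as $\tau>1/2$. We have not treated the crossover at $d$ of order $N$, the point $\tau=\tau_*$, or prescribed nonzero magnetizations.

---

# Supplemental Material

Constants $K$ may change from line to line. They may depend on the law of $X$ and on fixed parameters, but not on $N$. Random terms $o(N)$ are understood in probability. For couplings $B$ we write $H_B(\sigma)=\sum_eB_e\sigma_e$, $Z(B)=\sum_\sigma e^{H_B(\sigma)}$ and $P_B=e^{H_B}/Z(B)$. A vector $r\in\mathbb R^G$ is *realizable* if some distribution has $\langle\sigma_e\rangle=r_e$ for all $e\in G$.

## THE REFERENCE SPIN GLASS

Put $Y_e=(X_e-c_+)/\tau$, so that $\mathbb EY\le0$, $\mathbb EY^2=1$ and $\mathbb EXY=\tau$. Let $\eta_e$ be the indicator of $e\in G$. On *all* pairs define

$$
A_e=a+\eta_eY_e/\sqrt d,\qquad a=-p\,\mathbb EY/\sqrt d\ge0.
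$$

The $A_e$ are i.i.d. and centered. They are bounded by $K/\sqrt d$ and have variance $v=(1-p(\mathbb EY)^2)/N$.

Replacing i.i.d. centered couplings $B_e$ by Gaussians of the same variance changes $\mathbb E\ln Z$ by at most $9\sum_e\mathbb E|B_e|^3$ [13, Proposition 6]. The Efron–Stein inequality gives $\operatorname{Var}\ln Z\le\sum_e\operatorname{Var}B_e$. Hence, for fixed $\beta>0$ and $u\ge0$,

$$
N^{-1}\ln Z\big(\beta A+\sqrt{u/N}\,g\big)\to F\big(\sqrt{\beta^2+u}\big)\quad\text{in }L^1. \tag{S1}
$$

We will often use Bernstein's inequality with a union bound. Let the $B_e$ be independent, centered and bounded by $K/\sqrt d$. Consider at most $4^n$ sums $\Sigma=\sum_ew_eB_e$ with $|w_e|\le2$. With probability at least $1-e^{-n}$, all of them obey

$$
|\Sigma|\le K\big(\sqrt{n\operatorname{Var}\Sigma}+n/\sqrt d\big). \tag{S2}
$$

We take $n$ of order $N$, so the exceptional event is also negligible in expectations. In particular, whp for all $\sigma,\sigma'$,

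$$
\Big|\sum_{i\ne j}A_{ij}\sigma_i\sigma'_j\Big|\le KN,\qquad |H_A(\sigma)-H_A(\sigma')|\le KN\big(\sqrt f+d^{-1/2}\big), \tag{S3}
$$

where $f$ is the fraction of sites at which $\sigma$ and $\sigma'$ differ. Equations (S1) and (S3), convexity in $\beta$ and differentiability of $F$ give, in $L^1$,

$$
N^{-1}\langle H_A\rangle_{P_{\beta A}}\to F'(\beta),\qquad N^{-1}S(P_{\beta A})\to F(\beta)-\beta F'(\beta). \tag{S4}
$$

### Upper bound on the entropy

Let $P$ satisfy Eq. (2). Since $a\ge0$ and $\sum_{i<j}\sigma_i\sigma_j\ge-N/2$,

$$
\langle H_A\rangle_P\ge\frac1d\sum_{e\in G}X_eY_e-\frac{aN}2=\frac{N\tau}2+o(N).
$$

Writing KL for relative entropy, we obtain for every fixed $\beta>0$

$$
S(P)+\mathrm{KL}(P\Vert P_{\beta A})=\ln Z(\beta A)-\beta\langle H_A\rangle_P\le N\Big[F(\beta)-\frac{\beta\tau}2\Big]+o(N). \tag{S5}
$$

The error does not depend on $P$. If $\tau>\tau_*$, the bracket is negative for large $\beta$, so whp no such $P$ exists. If $\tau<\tau_*$, this is the upper bound in part (ii).

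## DISORDER CHAOS

Fix $\beta>0$ and $0<\rho<1$. Let $A^{(1)},A^{(2)}$ be copies of $A$ whose entries, independently for each $e$, are identical with probability $\rho$ and independent otherwise. Draw independent replicas $\sigma^1,\sigma^2,\dots$ from $P_{\beta A^{(1)}}$ and $\sigma'^1,\sigma'^2,\dots$ from $P_{\beta A^{(2)}}$. Put

$$
z_i=\sigma_i^1\sigma_i^2,\qquad \bar z=\frac1N\sum_iz_i,\qquad y_i=z_i-\bar z,
$$

and define primed quantities likewise. Both $R=\sigma^1\cdot\sigma'^1/N$ and $Q=y\cdot y'/N$ lie in $[-1,1]$.

**Lemma 1.** *There are $K$ and $\theta\in(0,1]$ such that, for all integers $k\ge N/\sqrt d$, both $\mathbb E\langle R^{2k}\rangle$ and $\mathbb E\langle Q^{2k}\rangle$ are at most $(Kk/N)^{\theta k}$.*

*Proof.* We adapt Chatterjee's argument [12], using an interpolation of the type introduced by Latała [14]. Let $\Theta=R^2+Q^2$.

First take Gaussian couplings with variance $v$ and correlation $\rho$, and set $\mathcal M(\rho,\lambda)=\mathbb E\langle e^{\lambda N\Theta}\rangle$ for $\lambda\ge0$. At $\rho=0$, gauge symmetry makes $NR$ a sum of independent fair signs. Also $NQ=2\sum_{i:z_i'=1}y_i$, and by permutation symmetry the summation set is uniform given its size, and independent of $y$. Hoeffding's inequality for sampling without replacement shows that $\sqrt NQ$ is sub-Gaussian with variance proxy $4$. Cauchy–Schwarz then gives $\mathcal M(0,1/32)\le2$.

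With $w=(1,1,-2)$ and $R_{ll'}=\sigma^l\cdot\sigma'^{l'}/N$, Gaussian integration by parts gives

$$
\partial_\rho\mathcal M=\frac{v\beta^2N^2}{2}\sum_{l,l'=1}^3w_lw_{l'}\,\mathbb E\langle R_{ll'}^2e^{\lambda N\Theta}\rangle\le8\beta^2\,\partial_\lambda\mathcal M .
$$

For the inequality, bound $R_{ll'}^2$ by a variable with the same law as $\Theta$, expand the exponential, and apply Hölder's inequality to each term. It follows that $\mathcal M(\rho_0,1/64)\le2$ for $\rho_0=\min\{\rho,1/(512\beta^2)\}$.

We now return to the original couplings, at correlation $\rho_0$. Regard $\langle e^{N\Theta/64}\rangle$ as a function $\Psi(x)$ of the two couplings $x\in\mathbb R^2$ on a single pair. Each derivative inserts a bounded factor in a replicated Gibbs average. So all derivatives of order at most three are bounded by $K\Psi$, and $e^{-K|x|}\le\Psi(x)/\Psi(0)\le e^{K|x|}$. By Taylor's formula, replacing these two couplings by Gaussians with the same covariance changes $\mathbb E\Psi$ by a factor $1+O(N^{-1}d^{-1/2})$. Doing so for every pair yields

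$$
\mathbb E\langle e^{N\Theta/64}\rangle\le2e^{KN/\sqrt d}.
$$

Thus, at correlation $\rho_0$, we have $\mathbb E\langle\Theta^k\rangle\le(Kk/N)^k$ for $k\ge N/\sqrt d$.

Finally, expanding the powers expresses each moment in the lemma as a positive combination of terms $\mathbb E[\phi(A^{(1)})\phi(A^{(2)})]$. By the orthogonal (Efron–Stein) decomposition of $\phi$, the moment equals $\sum_nb_n\rho^n$ with $b_n\ge0$. Setting $\rho=1$ shows that $\sum b_n\le1$. Write $\rho=\rho_0^\theta$. Jensen's inequality gives $\sum b_n\rho^n\le(\sum b_n\rho_0^n)^\theta$. ∎

## MATCHING THE CORRELATIONS

### Approximate matching

Put $\epsilon=d^{-1/2}+p^{1/2}$.

**Lemma 2.** *Fix $\beta>0$ and $0<t<1$. Let $\theta$ be given by Lemma 1 for $\rho=t^2$, and put $\alpha=\epsilon^{\theta/8}$. There are a distribution $\tilde P$ and a number $D\in[0,\beta]$, both depending on $A$, such that whp the correlations $\Phi_e=\langle\sigma_e\rangle_{\tilde P}$ obey*

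$$
\sum_{e\in G}\big(\Phi_e-DY_e/\sqrt d\big)^2\le\alpha^2N, \tag{S6}
$$

*and*

$$
D\ge2F'(\beta)-K_0\sqrt{1-t},\qquad S(\tilde P)\ge N[F(\beta)-\beta F'(\beta)]-o(N). \tag{S7}
$$

*The constant $K_0$ depends only on the law of $X$.*

*Proof. Construction.* Form $A'$ by keeping each entry of $A$ with probability $t$ and resampling it otherwise. Let $\xi_e$ indicate that entry $e$ is kept. Let $\zeta$ denote the indicators and the fresh entries, so that $\zeta$ is independent of $A$. Draw $\sigma$ from $P_{\beta A'}$.

Put $T=\lceil\epsilon N\rceil$, so that $T\ge N/\sqrt d$ and $d/T\le\epsilon$. Choose $\ell$ uniformly in $\{0,\dots,T-1\}$, and then $\ell$ independent uniform sites. Let $\omega$ record these sites and their spins. Write $\nu$ for the average over all these choices at fixed $A$, and set

$$
m_i=\nu(\sigma_i\mid\omega),\qquad \Gamma_{ij}=\operatorname{Cov}_\nu(\sigma_i,\sigma_j\mid\omega).
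$$

Independently at each site, replace $\sigma_i$ by $-\operatorname{sgn}m_i$ with probability $|m_i|/(1+|m_i|)$. Let $\tilde P$ be the law of the resulting configuration $\tilde\sigma$. Given $\sigma$ and $\omega$, the mean of $\tilde\sigma_i$ is $(\sigma_i-m_i)/(1+|m_i|)$. Therefore

$$
\Phi_{ij}=\nu\left[\frac{\Gamma_{ij}}{(1+|m_i|)(1+|m_j|)}\right]. \tag{S8}
$$

*Three estimates.* The first is the pinning lemma [15]. For independent uniform sites $i_1,\dots,i_T$, the chain rule bounds the sum of mutual informations $\sum_{l<T}I(\sigma_j;\sigma_{i_{l+1}}\mid\sigma_{i_1},\dots,\sigma_{i_l})$ by $\ln2$. Pinsker's inequality then gives $N^{-2}\sum_{i,j}\nu(\Gamma_{ij}^2)\le2/T$. By permutation symmetry, each pair satisfies

$$
\mathbb E\,\nu(\Gamma_e^2)\le K/T. \tag{S9}
$$

For the second estimate, put $q_\omega=N^{-1}\sum_im_i^2$. Fix $A$ and the chosen sites, so that $\omega$ takes at most $2^T$ values, with probabilities $\pi_\omega$. Two independent samples from $\nu$ both show the value $\omega$ with probability $\pi_\omega^2$, and their conditional mean overlap is then $q_\omega$. Jensen and Cauchy–Schwarz give

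$$
\Big(\sum_\omega\pi_\omega q_\omega\Big)^{2T}\le2^T\sum_\omega\pi_\omega^2q_\omega^{2T}\le2^T\nu^{\otimes2}(R^{2T}).
$$

After averaging over $A$, the two samples have the law considered in Lemma 1 with $\rho=t^2$. Taking $k=T$ there, we obtain

$$
\mathbb E\,\nu(m_i^2)\le K\epsilon^{\theta/2}. \tag{S10}
$$

For the third estimate, draw two replicas with the same $A'$ and define $z,\bar z,y$ as before. Put

$$
\psi_{ij}=\nu(z_iz_j)=\nu\big(\langle\sigma_i\sigma_j\rangle_{P_{\beta A'}}^2\big),\qquad \bar\psi=\nu(\bar z^2).
$$

Then $\psi_{ij}-\bar\psi=\nu(y_iy_j)+\nu(\bar zy_i)+\nu(\bar zy_j)$. Moreover,

$$
\frac1{N^2}\sum_{i,j}[\nu(y_iy_j)]^2=\nu^{\otimes2}(Q^2),\qquad \frac1N\sum_i[\nu(\bar zy_i)]^2=\nu^{\otimes2}(\bar z\bar z'Q).
$$

Lemma 1 with $k=T$ therefore gives

$$
\mathbb E(\psi_e-\bar\psi)^2\le K\epsilon^{\theta/2}. \tag{S11}
$$

We define $D=\beta t(1-\bar\psi)$.

*Response to one bond.* Fix $e=ij$ and condition on $e\in G$. Put $x=Y_e/\sqrt d$. A superscript $0$ denotes quantities computed after replacing $A_e=a+x$ by $a$. The matrix $A^0$ has the law of $A$ conditioned on $e\notin G$. So Eqs. (S9)–(S11) also hold for it, up to a factor $1/(1-p)$.

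Let $u_e$ be the Gibbs average of $\sigma_e$ under $\nu^0$ at fixed $\zeta$. As a law of $(\zeta,\sigma)$, the measure $\nu$ has density

$$
\frac{e^{\beta x\xi_e\sigma_e}}{\nu^0(e^{\beta x\xi_e\sigma_e}\mid\zeta)}=1+\beta xV+O(x^2),\qquad V=\xi_e(\sigma_e-u_e),
$$

with respect to $\nu^0$. The error is uniform. After conditioning on $\omega$, the density is $1+\beta x[V-\nu^0(V\mid\omega)]+O(x^2)$. Hence $m_i=m_i^0+O(x)$, and

$$
\Gamma_e=\Gamma_e^0+\beta x\operatorname{Cov}_{\nu^0}\big((\sigma_i-m_i^0)(\sigma_j-m_j^0),V\mid\omega\big)+O(x^2).
$$

The covariance equals $\nu^0(\sigma_eV\mid\omega)+O(|m_i^0|+|m_j^0|+|\Gamma_e^0|)$. The probability of each $\omega$ changes by a factor $1+O(x)$. Substituting in Eq. (S8),

$$
\Phi_e=\beta x\,\nu^0(\sigma_eV)+O\Big(\nu^0\big[|\Gamma_e^0|+|x|(|m_i^0|+|m_j^0|)\big]+x^2\Big).
$$

Changing one coupling changes any bounded average over two replicas by $O(d^{-1/2})$. In particular $u_e$ depends on $\xi_e$ only at that order. Thus

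$$
\nu^0(\sigma_eV)=\nu^0[\xi_e(1-u_e^2)]=t(1-\psi_e^0)+O(d^{-1/2}),\qquad \bar\psi=\bar\psi^0+O(d^{-1/2}).
$$

Equations (S9)–(S11) now imply

$$
\mathbb E\big[(\Phi_e-Dx)^2\mid e\in G\big]\le K\Big(\frac1T+\frac{\epsilon^{\theta/2}}d+\frac1{d^2}\Big)\le\frac{K\epsilon^{\theta/2}}d.
$$

The left side of Eq. (S6) therefore has mean at most $K\alpha^4N$, and Markov's inequality proves Eq. (S6).

*Entropy and slope.* By Eq. (S10), the mean fraction of sites at which $\tilde\sigma\ne\sigma$ is $o(1)$. The set of these sites has entropy $o(N)$, so $S(\tilde\sigma)\ge S(\sigma)-o(N)$. By concavity, $S(\sigma)\ge\nu[S(P_{\beta A'})]$. Since $A'$ has the law of $A$, Eq. (S4) gives the entropy bound in Eq. (S7).

For the slope we compute the energy in two ways. Equations (S8) and (S9) give $a\sum_e\mathbb E|\Phi_e|\le KN\sqrt{d/T}=o(N)$, where the sum is over all pairs. Together with Eq. (S6), this shows that

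$$
\langle H_A\rangle_{\tilde P}=DN/2+o(N).
$$

On the other hand, Eq. (S3) gives $\langle H_A\rangle_{\tilde P}=\nu[H_A(\sigma)]+o(N)$. The entries of $A-A'$ are independent and centered, with variance at most $2(1-t)/N$. By Eq. (S2), replacing $H_A$ by $H_{A'}$ changes the last average by at most $KN\sqrt{1-t}+o(N)$, with $K$ depending only on the law of $X$. Finally, $\nu[H_{A'}(\sigma)]=NF'(\beta)+o(N)$ by Eq. (S4). ∎

### Realizing small errors

**Lemma 3.** *For a suitable constant $c_0>0$, whp $G$ has the following properties.*

*(a) Suppose $d\le N^{1/2-\gamma}$; here $c_0$ may depend on $\gamma$. Then $r\in\mathbb R^G$ is realizable whenever $|r_{ij}|\le b_{ij}+b_{ji}$ for nonnegative numbers with $\max_i\sum_jb_{ij}^2\le c_0$.*

*(b) A vector $r\in\mathbb R^G$ is realizable whenever the symmetric matrix $(r_{ij}^2)$, extended by zero off $G$, has operator norm at most $c_0/\ln^3N$.*

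*Proof.* For small $c_0$ we have $|r_e|\le1$. It suffices to find a positive semidefinite matrix with unit diagonal and entries $\sin(\pi r_e/2)$ on $G$. The signs of a Gaussian vector with this covariance realize $r$, as in hyperplane rounding [16].

The projection of the positive semidefinite cone onto the diagonal and the entries in $G$ is closed. Its dual cone consists of the positive semidefinite matrices $\Lambda$ supported on those entries. We can write $\Lambda_{ij}=x_ix_j\,v_i\cdot v_j$, where $x_i\ge0$ and the $v_i$ are unit vectors that are orthogonal for distinct nonadjacent sites. By separation, it is enough to prove for all such $x$ and $v$ that

$$
\sum_{i\ne j}x_ix_j|v_i\cdot v_j|\,|r_{ij}|\le\frac2\pi|x|^2. \tag{S12}
$$

Put $M_{ij}=(v_i\cdot v_j)^2$.

(a) Fix an integer $\kappa>1/\gamma$. Whp any two sites have fewer than $\kappa$ common neighbors, because $N^2(Np^2)^\kappa\to0$. The Gram matrix of the neighbors of a site $j$ then has at most $\kappa$ nonzero entries per row, so its norm is at most $\kappa$. Hence $\sum_{i\ne j}M_{ij}\le\kappa$. By Cauchy–Schwarz, the left side of Eq. (S12) is at most

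$$
2\Big(\sum_{i\ne j}x_i^2b_{ij}^2\Big)^{1/2}\Big(\sum_{i\ne j}x_j^2M_{ij}\Big)^{1/2}\le2\sqrt{c_0\kappa}\,|x|^2 .
$$

(b) We use a counting argument like those used for the minrank of random graphs [17]. Take a dyadic level $u\in[1/(2N),1]$ and put $k=\lceil100u^{-2}\ln N\rceil$. Using $k$ random hyperplanes and Hoeffding's inequality, we find strings $w_i\in\{\pm1\}^k$ with

$$
\Big|\frac{w_i\cdot w_j}k-\frac2\pi\arcsin(v_i\cdot v_j)\Big|<\frac u4\quad\text{for all }i\ne j.
$$

Let $U$ be a set of $n$ sites. The pairs in $U$ with $|w_i\cdot w_j|\ge ku/4$ form a subset of $G$, and this subset contains every pair in $U$ with $|v_i\cdot v_j|\ge u$.

At most $N^n2^{kn}\le4^{kn}$ sets of pairs can be described in this way. A given set of at least $3kn$ pairs lies in $G$ with probability at most $8^{-kn}$. We take a union bound over $n$ and $u$. Whp, for all $v$, $U$ and $u$, fewer than $3k|U|$ pairs in $U$ have $|v_i\cdot v_j|\ge u$. Summing over the levels gives

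$$
\sum_{i,j\in U}M_{ij}\le K|U|\ln^2N.
$$

The matrix $M$ is positive semidefinite, so $(x^{\mathsf T}Mx)^{1/2}$ is a seminorm. Order the coordinates as $x_{(1)}\ge\dots\ge x_{(N)}\ge x_{(N+1)}=0$ and decompose $x$ into indicators of its level sets. Then

$$
(x^{\mathsf T}Mx)^{1/2}\le K\ln N\sum_n(x_{(n)}-x_{(n+1)})\sqrt n\le K\ln N\sum_n\frac{x_{(n)}}{\sqrt n}\le K(\ln N)^{3/2}|x|.
$$

The left side of Eq. (S12) is at most $(x^{\mathsf T}Mx)^{1/2}(\sum x_ix_jr_{ij}^2)^{1/2}\le K\sqrt{c_0}\,|x|^2$. ∎

### Exact matching

We now complete parts (i) and (ii). Let $\tau<\tau_*$. Choose $\delta\in(0,1/3)$ with $\tau'=\tau/(1-3\delta)<\tau_*$, and choose $\beta'$ with $2F'(\beta')=\tau'$. Apply Lemma 2 at $\beta'$, with $t$ so close to one that whp $D\ge\tau/(1-2\delta)$.

Let $B$ be the set of sites $i$ at which $\sum_{j:ij\in G}(\Phi_{ij}-DY_{ij}/\sqrt d)^2>\alpha$. By Eq. (S6), $|B|\le2\alpha N$. Obtain $P_1$ from $\tilde P$ by replacing the spins in $B$ with independent fair signs. This does not decrease the entropy. Define

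$$
r_e=DY_e/\sqrt d-\langle\sigma_e\rangle_{P_1},\qquad e\in G.
$$

Over the edges that avoid $B$, the sum of $r_e^2$ at each site is at most $\alpha$. On the edges that meet $B$, we have $|r_e|\le K/\sqrt d$.

We claim that whp the edges meeting $B$ can be oriented with outdegree at most $2L$, where $L=10\sqrt\alpha\,d\to\infty$. Take sets $U'\subset U$ with $|U|=n$ and $|U'|\le2\alpha N$. The number of edges inside $U$ that meet $U'$ is binomial, with mean at most

$$
dn\min(n/N,2\alpha)\le dn\sqrt{2\alpha n/N}.
$$

By the Chernoff bound it reaches $Ln$ with probability at most $(n/4N)^{Ln/2}$. There are at most $(2eN/n)^n$ choices of $(U,U')$, so the total probability over all $n$ tends to zero. Thus every nonempty subgraph of the edges meeting $B$ has a vertex of degree at most $2L$. Removing such vertices one at a time gives the orientation.

Orient the remaining edges arbitrarily. Then

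$$
\max_i\sum_{j:\,i\to j}r_{ij}^2\le K\sqrt\alpha\to0. \tag{S13}
$$

Put $w=\tau/D\le1-2\delta$. We show that whp $wr/\delta$ is realizable, treating two cases along subsequences.

If $d\le N^{1/3}$, this follows from Eq. (S13) and Lemma 3(a). If $d>N^{1/3}$, then whp all degrees are at most $2d$, so $\sum_jr_{ij}^2\le K$ at every site. The matrix $(r_{ij}^2\mathbf 1_{i\to j})$ has row sums at most $K\sqrt\alpha$ and column sums at most $K$. Schur's test gives $\Vert(r_{ij}^2)\Vert\le K\alpha^{1/4}$. This is $o(\ln^{-3}N)$ by Eq. (1), so Lemma 3(b) applies.

Let $P_2$ realize $wr/\delta$. Let $P_+$ be concentrated on the all-plus configuration, and let $P_0$ be uniform. The mixture

$$
P=wP_1+\delta P_2+\frac{c_+}{\sqrt d}P_++\Big(1-w-\delta-\frac{c_+}{\sqrt d}\Big)P_0 \tag{S14}
$$

has $\langle\sigma_e\rangle_P=(\tau Y_e+c_+)/\sqrt d=C_e$ on every edge of $G$. Its last weight is at least $\delta/2$ for large $N$, so $P$ has full support. The entropy maximizer then has full support too, and Lagrange multipliers give its Ising form. This proves part (i).

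By concavity of the entropy and Eq. (S7),

$$
S(P^*)\ge S(P)\ge(1-\delta)Ns(\tau')-o(N).
$$

The function $s$ is finite and concave on $(0,\tau_*)$, hence continuous. Letting $\delta\to0$ and using Eq. (S5) proves part (ii).

From now on $\beta$ solves $2F'(\beta)=\tau$. Part (ii) and Eq. (S5) give

$$
\mathrm{KL}(P^*\Vert P_{\beta A})=o(N). \tag{S15}
$$

## THE INFERRED COUPLINGS

Here we assume $d\le N^{1/2-\gamma}$ and prove part (iii). Write $|J_i|=(\sum_jJ_{ij}^2)^{1/2}$.

Fix one value of $\delta$ in Eq. (S14). Replacing part of the uniform component shows that $C+\delta r/2$ is realizable whenever $r$ is. Hence

$$
J\cdot(C+\delta r/2)\le\ln Z(J)=S(P^*)+J\cdot C,
$$

and so $J\cdot r\le KN$. By Lemma 3(a) we may take $r_{ij}=\sqrt{c_0}\,J_{ij}(|J_i|^{-1}+|J_j|^{-1})$, with $r_{ij}=0$ when $J_{ij}=0$. This gives

$$
\sum_i|J_i|\le KN. \tag{S16}
$$

We restrict the data to an event of probability $1-o(1)$ on which Eqs. (S3), (S15) and (S16) hold, with a deterministic $o(N)$, and on which any two sites have fewer than $\kappa$ common neighbors. In this section, probabilities and expectations also include a sample $\sigma\sim P^*$ and a uniform site $i$.

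### Local fields

Put $h_i^*=\sum_jJ_{ij}\sigma_j$ and $h_i=\beta\sum_jA_{ij}\sigma_j$. Equation (S3) gives $\mathbb E|h_i|\le K$. We compare the two fields by conditioning on most of the spins, a device also used in Ref. [18].

Let $U$ contain each site independently with a fixed probability $u<1/2$. Put $h_i^U=\beta\sum_{j\notin U}A_{ij}\sigma_j$, and let $H_U$ be the part of $H_A$ inside $U$. Consider the product law on $U$ with means $\tanh h_i^U$. Relative to it, the conditional law of $P_{\beta A}$ given $\sigma_{U^c}$ has density at most $e^{2\beta\max|H_U|}$.

Let $\mu_i=\langle\sigma_i\mid\sigma_{U^c}\rangle_{P^*}$. Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. With the chain rule, Pinsker's inequality and Eq. (S15), this gives

$$
\frac12\sum_{i\in U}\big\langle(\mu_i-\tanh h_i^U)^2\big\rangle_{P^*}\le o(N)+2\beta\max|H_U|.
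$$

Equation (S2) with $n=|U|$ gives $\mathbb E\max|H_U|\le Ku^{3/2}N+o(N)$. Conditionally on $i\in U$, we therefore have

$$
\mathbb E|\mu_i-\tanh h_i^U|\le Ku^{1/4}+o(1). \tag{S17}
$$

We keep this conditioning. The field $\hat h_i=(1-u)^{-1}\sum_{j\notin U}J_{ij}\sigma_j$ depends on the spins only through $\sigma_{U^c}$. At fixed $\sigma$, its mean over $U$ is $h_i^*$ and its variance is at most $2u|J_i|^2$. Since $\mu_i=\langle\tanh h_i^*\mid\sigma_{U^c}\rangle_{P^*}$, Eq. (S16) gives

$$
\mathbb E|\mu_i-\tanh h_i^*|\le2\,\mathbb E|\hat h_i-h_i^*|\le K\sqrt u.
$$

The same computation of mean and variance gives $\mathbb E|h_i-h_i^U|\le K\sqrt u$. Combining these bounds with Eq. (S17) and letting $u\to0$, we find $\mathbb E|\tanh h_i^*-\tanh h_i|\to0$. Since $h_i$ is tight, so is $h_i^*$, and

$$
h_i^*-h_i=\sum_jW_{ij}\sigma_j\to0\quad\text{in probability},\qquad W=J-\beta A. \tag{S18}
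$$

### From fields to couplings

By the bound on common neighbors, the neighborhood of $i$ splits into $\kappa$ independent sets of $G$. Let $I$ be one of them. Given $\sigma_{I^c}$, the spins in $I$ are independent under $P^*$, with means $\tanh h_j^*$. Resample them to obtain $\sigma'$, and let $\Delta$ be the set of spins that change. Both configurations obey Eq. (S18), so $\sum_{j\in\Delta}W_{ij}\sigma_j\to0$ in probability.

Given $\sigma_{I^c}$ and $\Delta$, the spins in $\Delta$ are independent fair signs. By the Paley–Zygmund inequality, such a sum has absolute value at least half its standard deviation with probability at least $3/16$. Hence $\sum_{j\in\Delta}W_{ij}^2\to0$ in probability.

Fix $\delta'>0$, and let $G'=\{e\in G:|W_e|>\delta'/\sqrt d\}$. The number of $j\in\Delta$ with $ij\in G'$ is then $o(d)$ in probability. Given $\sigma_{I^c}$, this number is a sum of independent Bernoulli variables with means $\frac12\operatorname{sech}^2h_j^*$. By Chebyshev's inequality its conditional mean is also $o(d)$ in probability. Summing over the $\kappa$ sets gives

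$$
\frac1d\sum_{j:\,ij\in G'}\operatorname{sech}^2h_j^*\to0\quad\text{in probability}.
$$

This quantity is at most $\deg_G(i)/d$, which has bounded second moment, so it also converges in mean. Exchanging the sums over $i$ and $j$ yields

$$
\mathbb E\big[d^{-1}\deg_{G'}(i)\operatorname{sech}^2h_i^*\big]\to0.
$$

Tightness of $h_i^*$ and the same second moment bound imply $\mathbb E\deg_{G'}(i)=o(d)$. So $|G'|=o(Nd)$ in probability. On $G$ we have

$$
\beta A_e=\frac\beta\tau\Big(C_e-\frac{c_+}{\sqrt d}\Big)+O\Big(\frac p{\sqrt d}\Big),
$$

which proves part (iii).

## OVERLAPS

Equation (S2) shows that whp $|\sum_{i<j}(\eta_{ij}-p)z_iz_j|\le KN\sqrt d$ for all $z\in\{\pm1\}^N$. Take $z_i=\sigma_i\sigma_i'$ and average over $P^*\otimes P^*$:

$$
\frac p2\big(N^2\langle R^2\rangle_{P^*}-N\big)\le\sum_{e\in G}C_e^2+KN\sqrt d .
$$

The sum is $O(N)$ whp, so $\langle R^2\rangle_{P^*}=O(d^{-1/2})$.

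Now let $\tau>1$. Then $\beta>1$, so $\tau<\beta$ and $q_*>0$. Suppose Eq. (7) fails. Then there is $c>0$ such that, along a subsequence and with probability bounded away from zero,

$$
(P^*\otimes P^*)(|R|\ge q_*)\le e^{-cN}.
$$

We work on this event. The positive part of $\ln(P^*/P_{\beta A})$ has $P^*$-mean at most $\mathrm{KL}(P^*\Vert P_{\beta A})+1$. By Eq. (S15) and Markov's inequality, we can condition $P^*$ on a set of mass at least $1/2$ to obtain a distribution $P'$ with

$$
P'\le2P^*,\qquad P'\le e^{o(N)}P_{\beta A}.
$$

Fix $0<u<c$, take fresh Gaussian couplings $g$, and put $\mathcal Z=\langle\exp(\sqrt{u/N}\,H_g)\rangle_{P'}$. Then $\mathbb E_g\mathcal Z=e^{u(N-1)/4}$, and

$$
\frac{\mathbb E_g\mathcal Z^2}{(\mathbb E_g\mathcal Z)^2}\le\langle e^{uNR^2/2}\rangle_{P'\otimes P'}\le5e^{uNq_*^2/2}.
$$

By Paley–Zygmund, $\mathcal Z\ge\frac12\mathbb E_g\mathcal Z$ with probability at least $\frac1{20}e^{-uNq_*^2/2}$. By Gaussian concentration, $\ln\mathcal Z$ exceeds its mean by $x>0$ with probability at most $e^{-x^2/(uN)}$. Comparing the two bounds gives

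$$
\mathbb E_g\ln\mathcal Z\ge uN\Big(\frac14-\frac{q_*}{\sqrt2}\Big)-o(N).
$$

On the other hand, the bound $P'\le e^{o(N)}P_{\beta A}$ and Eq. (S1) give

$$
\mathbb E_g\ln\mathcal Z\le N\big[F(\sqrt{\beta^2+u})-F(\beta)\big]+o(N).
$$

Divide by $uN$, and let $N\to\infty$ and then $u\to0$. We obtain

$$
\frac14-\frac{q_*}{\sqrt2}\le\frac{F'(\beta)}{2\beta}=\frac{\tau}{4\beta}=\frac14-q_*,
$$

which is impossible for $q_*>0$. This proves part (iv) and completes the proof of the Theorem. ∎
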